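\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\demo}{\hfill$\triangle$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Nk}{\mathcal{N}_k}

\title{Universal Consistency of the $k$-Nearest Neighbor Rule\\
by a Second Moment Stone's Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Kumari's thesis says that the $k$-nearest neighbor rule, with distance ties broken uniformly at random, is universally weakly consistent in every separable metric space of sigma-finite metric dimension. The known proofs rest on a covering argument, followed either by differentiation of measures or by counting sample points in open and closed balls.

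We give a short proof that needs none of these. Stone's lemma is a uniform bound on how often a point is selected as a neighbor, and it fails in the presence of ties. We show that the bound remains true in mean square. This follows from the definition of metric dimension by a union bound and Fubini's theorem, and distance ties need no separate treatment.
\end{abstract}

\section*{An Overview}

The $k$-nearest neighbor rule labels a point by a majority vote of the $k$ sample points closest to it. Stone \cite{Stone} proved in 1977 that in $\mathbb{R}^d$ its expected error tends to the Bayes error for every distribution, provided $k\to\infty$ and $k/n\to0$. His geometric lemma bounds how often a given point is selected as a neighbor. This allows one to replace the regression function by a continuous function, for which consistency is easy.

The theorem extends to separable metric spaces that are metrically sigma-finite dimensional in the sense of Nagata and Preiss. Pestov \cite{Pestov} has shown that, among complete separable spaces, it holds in no others. We know of two routes to this extension.

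The first goes through real analysis. Such spaces have the strong Lebesgue--Besicovitch differentiation property, by Preiss \cite{Preiss} and Assouad and Quentin de Gromard \cite{AG}; see Aldaz \cite{Aldaz} for the related maximal inequality. That property implies consistency, by C\'erou and Guyader \cite{CG}; see \cite{Pestov} for the corrected statement, and also \cite{CD}.

The second is the direct proof of Kumari \cite[Part II, Theorem 4.2.8]{Kumari}, published with Collins and Pestov \cite{CKP}. Since Stone's lemma fails with distance ties, that proof replaces it by four steps:
\begin{enumerate}[(i)]
\item extracting from a family of balls a subfamily of bounded multiplicity that covers the centers;
\item a counting inequality of Hardy--Littlewood type, for closed balls and for open balls;
\item a convexity argument that passes from these two balls to the set of neighbors left after tie-breaking;
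\item a symmetrization over $n+1$ points, which are then split according to their proportion of exceptional neighbors.
\end{enumerate}

Our contribution is Lemma~\ref{lem:stone}, which replaces all four steps. It bounds the second moment of the density of a selected neighbor, on each finite dimensional piece of the space. It uses only two facts about the rule: the weights add up to one, and a closer point is at least as likely to be selected as a farther one. Ties disturb neither fact.

The rest of the argument is Stone's classical scheme \cite{Stone,DGL} with the Cover--Hart lemma \cite{CH}, and we include the proofs. The closest earlier work on densities is by Gy\"orfi, Pestov, Walk and Weiss \cite{GPWW}. Assuming that there are no ties, they introduce the density of a selected neighbor and show that an $L^2$ bound on it suffices for consistency. In finite global Nagata dimension they bound it by a covering argument. The two devices in our proof of Lemma~\ref{lem:stone} are also familiar elsewhere. Expanding a square and estimating a product of kernels is the method of Kolmogorov and Seliverstov \cite[Chapter XIII]{Zygmund}, now called $TT^*$. The union bound is the usual sampling proof of a weak form of Tur\'an's theorem. We have not found their combination, or the lemma, in the literature.

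Section~\ref{sec:dim} recalls metric dimension, and Section~\ref{sec:knn} describes the rule by a kernel. Section~\ref{sec:main} proves the lemma and the theorem, and Section~\ref{sec:remarks} contains some remarks. The appendix gives a short proof of the result of the independent first part of the thesis, on random matrices.

\section{Dimension of a Metric}\label{sec:dim}

In this section, we state the hypothesis on the space and put it in the form that we use. Throughout, $(\Omega,\rho)$ is a separable metric space, not necessarily complete. Open and closed balls are written $B(x,r)$ and $\bar B(x,r)$, and $\sharp$ denotes cardinality.

\begin{definition}[Metric dimension \cite{Preiss,Kumari}]
A family of closed balls is \emph{unconnected} if no ball contains the center of another. Let $\beta\ge1$ be an integer and $s>0$. A set $Q\subseteq\Omega$ has \emph{metric dimension at most $\beta$ on scale $s$} in $\Omega$ if, for each finite unconnected family with centers in $Q$ and radii in $(0,s)$, no point of $\Omega$ lies in more than $\beta$ of the balls. The space $\Omega$ is \emph{metrically sigma-finite dimensional} if it is a countable union of such sets, each with its own $\beta$ and $s$.
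\end{definition}

The following is the well-known reformulation in Nagata's terms \cite{AG,CKP}. We state it for the closure $\bar Q$, since $Q$ need not be a Borel set.

\begin{lemma}\label{lem:nagata}
Let $Q$ have metric dimension at most $\beta$ on scale $s$ in $\Omega$. If $z\in\Omega$ and $x_0,\dots,x_\beta\in\bar Q\cap B(z,s)$, then $\rho(x_i,x_j)\le\rho(x_i,z)$ for some $i\ne j$.
\end{lemma}

\begin{proof}
Otherwise there are radii $r_i$ with $\rho(x_i,z)<r_i<\min\{s,\rho(x_i,x_j)\}$ for all $i\ne j$. These strict inequalities survive a small move of the points $x_i$, so we may assume that all $x_i$ lie in $Q$. The $\beta+1$ balls $\bar B(x_i,r_i)$ are then unconnected and all contain $z$, a contradiction.
\end{proof}

\section{The $k$-Nearest Neighbor Rule}\label{sec:knn}

Here we define the rule and collect the standard facts that hold in every separable metric space.

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent, with a common Borel distribution $\mu$ on $\Omega\times\{0,1\}$. Let $\nu$ be the distribution of $X$, and let $\eta(x)=\Prob(Y=1\mid X=x)$ be the regression function, taken Borel with values in $[0,1]$. The \emph{Bayes error} $\ell^*_\mu$ is the infimum of $\Prob(g(X)\ne Y)$ over Borel maps $g:\Omega\to\{0,1\}$.

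\begin{definition}[The rule with uniform tie-breaking]
Let $1\le k=k_n\le n$, and let $U_1,\dots,U_n$ be uniform on $[0,1]$, independent of each other and of all the pairs above. For $x\in\Omega$, let $\Nk(x)$ be the set of the $k$ indices $i$ for which $(\rho(x,X_i),U_i)$ is smallest in the lexicographic order $\prec$. The \emph{$k$-nearest neighbor rule} is
\[
g_n(x)=\I_{\{\eta_n(x)\ge1/2\}},\qquad\text{where}\quad
\eta_n(x)=\frac1k\sum_{i\in\Nk(x)}Y_i .
\]
It is \emph{universally weakly consistent} if $\Prob(g_n(X)\ne Y)\to\ell^*_\mu$ for every $\mu$, whenever $n,k\to\infty$ and $k/n\to0$.
\end{definition}

The $U_i$ are almost surely distinct, so they choose the required number of tied points uniformly at random. The probability that a sample point placed at $z$ is selected for $x$, multiplied by $n/k$, is
\begin{equation}\label{eq:w}
w_n(x,z)=\frac nk\,\Prob\Big(\sharp\big\{2\le i\le n:\ (\rho(x,X_i),U_i)\prec(\rho(x,z),U_1)\big\}<k\Big).
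\end{equation}
This function is bounded, and it is Borel by Fubini's theorem. By symmetry of the indices and conditioning on $X_1$, every bounded Borel function $\varphi$ satisfies
\begin{equation}\label{eq:average}
\E\bigg\{\frac1k\sum_{i\in\Nk(x)}\varphi(X_i)\bigg\}
=\frac nk\,\E\big\{\I_{\{1\in\Nk(x)\}}\varphi(X_1)\big\}
=\int\varphi(z)\,w_n(x,z)\,d\nu(z).
\end{equation}
The kernel $w=w_n$ has the following two properties, for all $x,z,z'\in\Omega$:
\begin{gather}
\int w(x,z)\,d\nu(z)=1, \label{eq:mass}\\
\rho(x,z')\le\rho(x,z)\quad\Longrightarrow\quad w(x,z)\le w(x,z'). \label{eq:mono}
\end{gather}
The first is \eqref{eq:average} with $\varphi=1$. The second holds because the set counted in \eqref{eq:w} can only grow with $\rho(x,z)$.

Next, the kernel concentrates near $x$.

\begin{lemma}[Cover--Hart lemma \cite{CH}]\label{lem:ch}
Suppose $k/n\to0$. For $\nu$-almost every $x$, we have $\int\varphi(z)w_n(x,z)\,d\nu(z)\to0$ for every bounded Borel $\varphi\ge0$ that is continuous at $x$ and vanishes there.
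\end{lemma}

\begin{proof}
By separability, the union of all open $\nu$-null sets is null. So almost every $x$ has $\nu(B(x,r))>0$ for all $r>0$. For such $x$, \eqref{eq:average} gives
\[
\int\varphi(z)w_n(x,z)\,d\nu(z)\le\sup_{B(x,r)}\varphi
+\Big(\sup_\Omega\varphi\Big)\,\Prob\big(\sharp\{i:X_i\in B(x,r)\}<k\big).
\]
The probability tends to $0$ by the law of large numbers. Now let $r\to0$.
\end{proof}

Finally, the error of the rule is controlled by the function
\[
b_n(x)=\int|\eta(z)-\eta(x)|\,w_n(x,z)\,d\nu(z)\ \in[0,1].
\]

\begin{lemma}[cf.\ \cite{DGL}]\label{lem:error}
We have $\displaystyle 0\le\Prob(g_n(X)\ne Y)-\ell^*_\mu\le\frac1{\sqrt k}+2\int b_n\,d\nu$.
\end{lemma}

\begin{proof}
At $x$, the prediction $0$ is wrong with probability $\eta(x)$ and the prediction $1$ with probability $1-\eta(x)$. So $g^*=\I_{\{\eta\ge1/2\}}$ attains the Bayes error, and departing from it costs $|2\eta(x)-1|$. If $g_n(x)\ne g^*(x)$, then $1/2$ lies between $\eta_n(x)$ and $\eta(x)$. Hence
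\[
0\le\Prob(g_n(X)\ne Y)-\ell^*_\mu\le2\int\E|\eta_n(x)-\eta(x)|\,d\nu(x).
\]
Given all the $X_i$ and $U_i$, the labels $Y_i$ are independent with means $\eta(X_i)$. Thus $\frac1k\sum_{i\in\Nk(x)}(Y_i-\eta(X_i))$ has second moment at most $1/(4k)$. Together with \eqref{eq:average}, this gives $\E|\eta_n(x)-\eta(x)|\le1/(2\sqrt k)+b_n(x)$.
\end{proof}

\section{Consistency and Metric Dimension}\label{sec:main}

In this section, we prove the second moment bound and deduce the theorem from it.

\begin{lemma}[Second moment Stone's lemma]\label{lem:stone}
Let $Q$ have metric dimension at most $\beta$ on scale $s$ in $\Omega$. Let $w\ge0$ be a bounded Borel function on $\Omega\times\Omega$ satisfying \eqref{eq:mass} and \eqref{eq:mono}, and put
\[
h(z)=\int_{\bar Q\cap B(z,s)}w(x,z)\,d\nu(x).
\]
Then $\int h^2\,d\nu\le\beta(\beta+1)$.
\end{lemma}

\begin{proof}
Fix $z$ with $h(z)>0$. Draw $\xi_0,\dots,\xi_\beta$ independently from $\bar Q\cap B(z,s)$, with density $w(\cdot,z)/h(z)$ with respect to $\nu$. By Lemma~\ref{lem:nagata}, one of the $\beta(\beta+1)$ events $\{\rho(\xi_i,\xi_j)\le\rho(\xi_i,z)\}$, $i\ne j$, must occur. They are equally likely, so
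\[
1\le\beta(\beta+1)\,\Prob\big(\rho(\xi_0,\xi_1)\le\rho(\xi_0,z)\big).
\]
Multiplying by $h(z)^2$ and then using \eqref{eq:mono}, we get
\begin{align*}
h(z)^2&\le\beta(\beta+1)\iint\I_{\{\rho(x,x')\le\rho(x,z)\}}\,w(x,z)\,w(x',z)\,d\nu(x')\,d\nu(x)\\
&\le\beta(\beta+1)\iint w(x,x')\,w(x',z)\,d\nu(x')\,d\nu(x).
\end{align*}
This also holds when $h(z)=0$. Integrate over $z$. By Fubini's theorem and \eqref{eq:mass}, used first in $z$ and then in $x'$, the resulting triple integral equals $1$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Omega$ be separable and metrically sigma-finite dimensional. Then the $k$-nearest neighbor rule with uniform tie-breaking is universally weakly consistent on $\Omega$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:error}, we must show that $\int b_n\,d\nu\to0$. We have $0\le b_n\le1$, and the closures of finitely many finite dimensional sets cover $\Omega$ up to a set of arbitrarily small measure. So it is enough to show that $\int_{\bar Q}b_n\,d\nu\to0$ for one set $Q$ of metric dimension at most $\beta$ on scale $s$. Let $h_n$ be the function of Lemma~\ref{lem:stone} for $w=w_n$.

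Given $\varepsilon>0$, choose a continuous $f:\Omega\to[0,1]$ with $\|\eta-f\|_{L^2(\nu)}\le\varepsilon$.\footnote{This is possible in every metric space. Each Borel set contains closed sets of nearly the same measure \cite[Theorem 1.1]{Billingsley}, and the indicator of a nonempty closed set $F$ is the pointwise limit of $\max\{0,1-m\rho(\cdot,F)\}$. So bounded continuous functions are dense in $L^2(\nu)$, and truncation to $[0,1]$ does not increase the distance to $\eta$.} Put $\varphi_x(z)=|f(z)-f(x)|+\I_{\{\rho(x,z)\ge s\}}$. Since $|\eta-f|\le1$,
\[
|\eta(z)-\eta(x)|\le|\eta(z)-f(z)|\,\I_{\{\rho(x,z)<s\}}+\varphi_x(z)+|f(x)-\eta(x)|.
\]
Multiply by $w_n(x,z)$ and integrate over $x\in\bar Q$ and $z\in\Omega$:
\[
\int_{\bar Q}b_n\,d\nu\le\int|\eta-f|\,h_n\,d\nu
+\iint\varphi_x(z)\,w_n(x,z)\,d\nu(z)\,d\nu(x)+\varepsilon .
\]
The first term is at most $\varepsilon\sqrt{\beta(\beta+1)}$, by the Cauchy--Schwarz inequality and Lemma~\ref{lem:stone}. The second tends to $0$, by Lemma~\ref{lem:ch} and bounded convergence. As $\varepsilon$ is arbitrary, the theorem follows.
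\end{proof}

\section{Some Remarks}\label{sec:remarks}

Nothing in this section is needed for the proof. We first test Lemma~\ref{lem:stone} on Kumari's counterexample to Stone's lemma \cite[Part II, Lemma 4.2.2]{Kumari}, with the distances relabeled.

\begin{example}
Let $\Omega=Q=\{1,\dots,m\}$, with $\rho(i,j)=\max\{i,j\}$ for $i\ne j$. This is an ultrametric, so we may take $\beta=1$ and $s>m$. Let $\nu$ be uniform and $w(i,j)=(m/i)\,\I_{\{j\le i\}}$. Then \eqref{eq:mass} and \eqref{eq:mono} hold, and $h(j)=\sum_{i=j}^m1/i$. In particular $h(1)$ is the harmonic number $H_m$, so $h$ has no uniform bound in terms of $\beta$. However,
\[
\int h^2\,d\nu=\frac1m\sum_{i,i'=1}^m\frac1{\max\{i,i'\}}=2-\frac{H_m}m .
\]
Thus the constant in Lemma~\ref{lem:stone} is sharp for $\beta=1$.\demo
\end{example}

\begin{remark}
Theorem~\ref{thm:main} also holds when ties are broken in favor of the smaller index. Listing the labeled sample in increasing order of the $U_i$ does not change its distribution, and it turns uniform tie-breaking into tie-breaking by index. So the two rules have the same expected error.\demo
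\end{remark}

\appendix
\section{Finiteness of Inverse Moments}

The first part of the thesis derives the following result from the joint eigenvalue density and the asymptotics of a gap probability \cite[Part I, Theorem 2.3.4]{Kumari}. It can be read directly from the bidiagonal model of Dumitriu and Edelman \cite{DE}. We claim no priority for this elementary observation. In this appendix, $\beta>0$ is the parameter of the ensemble and $m\ge n$.

Let $X$ be the $n\times n$ upper bidiagonal matrix with independent entries $a_i\sim\chi_{(m-i+1)\beta}$ on the diagonal and $b_i\sim\chi_{(n-i)\beta}$ above it. The $(m,n,\beta)$-Laguerre matrix is $S=X^*X$.

\begin{theorem}
For real $c>0$, $\E\{\mathrm{Tr}(S^{-c})\}<\infty$ if and only if $c<(m-n+1)\beta/2$.
\end{theorem}

\begin{proof}
In the operator norm, $\|X^{-1}\|^{2c}\le\mathrm{Tr}(S^{-c})\le n\|X^{-1}\|^{2c}$. So the expectation is finite exactly when every entry of $X^{-1}$ has a finite absolute moment of order $2c$. The nonzero entries are
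\[
(X^{-1})_{ij}=(-1)^{j-i}\,\frac{b_i\cdots b_{j-1}}{a_i\cdots a_j},\qquad i\le j,
\]
and their factors are independent. A $\chi_t$ variable has density proportional to $u^{t-1}e^{-u^2/2}$. Hence all its positive moments are finite, and its moment of order $-2c$ is finite exactly when $2c<t$. The smallest parameter among the $a_i$ is $(m-n+1)\beta$, that of $a_n$, and $1/a_n$ is itself an entry.
\end{proof}

The same criterion follows for a compound Wishart matrix $A^*BA$ with $B$ positive definite and $\beta=1,2$, by Kumari's comparison. That matrix lies between two fixed positive multiples of $A^*A$ in the Loewner order, and the eigenvalues of $A^*A$ are distributed as those of $S$ up to a constant factor \cite{DE}.

\end{document}
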